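# The Critical Batch Size at which Sharpness-Aware Minimization Stops Avoiding Saddle Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonconvex convergence theorems for sharpness-aware minimization (SAM), including those for increasing batch sizes and decaying learning rates, guarantee a small gradient. They do not say whether the point reached is a minimum. We determine which critical points mini-batch SAM selects when its radius $\rho$ and learning rate are small. Each saddle point has an explicit critical batch size, approximately $\operatorname{tr}\Sigma/(\rho\lambda_-)^2$, where $\Sigma$ is the gradient covariance and $-\lambda_-$ is the negative Hessian eigenvalue closest to zero. SAM avoids the point below this batch size and is trapped by it above, even if it is a local maximum. The threshold holds for every bounded, nondegenerate noise distribution. Consequently, SAM finds approximate local minima up to a sharp batch size, while an increasing batch size eventually makes every nondegenerate critical point attracting. In high-dimensional principal component analysis, the same threshold separates success from failure under ordinary random initialization.

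## 1 Introduction

Stochastic gradient descent (SGD) avoids strict saddle points under mild conditions on its noise (Pemantle, 1990; Ge et al., 2015; Jin et al., 2021). It therefore solves nonconvex problems in which every saddle is strict and every local minimum is global. SAM (Foret et al., 2021) modifies SGD in order to prefer flat minima: it moves a distance $\rho$ uphill along the mini-batch gradient and descends using the gradient found there. Whether SAM still reaches a minimum is a basic question about the method.

For SGD, increasing the batch size is a standard substitute for decaying the learning rate (Smith et al., 2018). Harada and Iiduka (2024) studied both schedules for SAM and gap guided SAM (GSAM; Zhuang et al., 2022), and obtained the same first-order rate for each. We show that the two schedules can select different kinds of critical points.

The reason lies in the normalization. SAM's ascent step is a gradient step of size $\rho/\|\nabla f_B\|$. Near a critical point, the mini-batch gradient is mostly noise, with norm about $\sqrt{\operatorname{tr}\Sigma/b}$, so this step size grows with the batch size $b$. Once it exceeds $1/\lambda$, the ascent step jumps across the critical point along a direction of curvature $-\lambda$. The descent step then points back toward that point.

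**Contribution:** We turn this mechanism into a sharp criterion for the discrete, normalized, stochastic algorithm.

- SAM finds approximate critical points at which an explicit matrix $J_{b\rho^2}$ is almost positive semidefinite (Theorem 3). Below a sharp batch size, these are approximate local minima (Corollary 4). To our knowledge, this is the first second-order guarantee for mini-batch SAM.
- Every nondegenerate critical point or compact critical manifold traps SAM above its critical batch size (Theorem 5).
- These results classify the possible locations of the last iterate on losses with nondegenerate critical points (Theorem 6).
- In high dimension, trapping is the typical outcome on a standard learning problem that SGD solves (Theorem 7).

**Table 1.** Results on the points reached by SAM on nonconvex losses.

| Work | Object analyzed | Conclusion |
|---|---|---|
| Si and Yun (2023) | SAM, fixed radius | gradient norm $O(T^{-1/4}+\rho)$ |
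| Harada and Iiduka (2024) | GSAM, either schedule | perturbed gradient norm $\epsilon$ if $\rho=O(\epsilon^4)$ |
| Kim et al. (2023) | unnormalized, continuous time | saddles can attract |
| Compagnoni et al. (2023) | SDE models | saddles can attract |
| **Theorem 3** | SAM, $b<b^*(x)$ | the saddle $x$ is avoided |
| **Theorem 5** | SAM, $b>b^*(x)$ | the saddle $x$ is a trap |

**Related work:** The closest results are those of Kim et al. (2023) and Compagnoni et al. (2023), who discovered that saddles can attract SAM. For the unnormalized variant, the linear stability condition is $\lambda+\rho\lambda^2\ge0$ for each Hessian eigenvalue $\lambda$, which does not involve the batch size. Kim et al. also argue from a diffusion model that small batches speed up escape. We show that, with normalization, the batch size decides whether the trap exists.

The potential $f+\rho\,\mathbb E\|\nabla f_B\|$ behind our proof appears in the SDE models of Compagnoni et al. (2023) and Luo et al. (2025). Our escape argument adapts the two-trajectory comparison of Jin et al. (2021) and, like Daneshmand et al. (2018), uses only sampling noise. Further first-order analyses of SAM are given by Oikonomou and Loizou (2025) and Adly and Le (2026). Park et al. (2025) show that SAM can stall at noncritical points. Bartlett et al. (2023), Wen et al. (2023), and Deng and Pang (2026) study SAM near minima.

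## 2 SAM and its critical batch size

### 2.1 Problem and assumptions

We minimize $f(x)=\mathbb E f_\xi(x)$ over $\mathbb R^d$. An empirical loss is the case in which $\xi$ is uniform on a training set. Write
$$H(x)=\nabla^2f(x),\qquad \Sigma(x)=\operatorname{Cov}(\nabla f_\xi(x)).$$
Norms are Euclidean or operator norms.

**Assumption 1.**

(A1) $f$ is bounded below. Each $f_\xi$ has an $M$-Lipschitz Hessian of norm at most $L$.

(A2) For all $x$ and $\xi$, $\|\nabla f_\xi(x)-\nabla f(x)\|\le\sigma$ and $\Sigma(x)\succeq\sigma_0^2I$, where $\sigma_0>0$.

(A3) The batch $B_t$ consists of $b_t$ independent copies of $\xi$, independent of the past. Its average loss is $f_{B_t}$.

Assumption 1 is in force throughout Section 2. The noise may be discrete, asymmetric, and dependent on $x$.

### 2.2 Mini-batch SAM algorithm

Let $u(g)=g/\|g\|$ and $u(0)=0$. SAM with radius $\rho>0$ and learning rates $\eta_t>0$ is
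$$g_t=\nabla f_{B_t}(x_t),\qquad \hat g_t=\nabla f_{B_t}\big(x_t+\rho u(g_t)\big),\qquad x_{t+1}=x_t-\eta_t\hat g_t.\tag{1}$$
GSAM replaces $\hat g_t$ in the last step by $\hat g_t-\alpha g_t^\perp$, where $g_t^\perp$ is the component of $g_t$ orthogonal to $\hat g_t$.

### 2.3 Mean search direction and critical batch size

For $\theta\sim N(0,I)$, define
$$\psi(g,\Sigma)=\mathbb E\|g+\Sigma^{1/2}\theta\|,\qquad Q(\Sigma)=\mathbb E\frac{\theta\theta^\top}{\sqrt{\theta^\top\Sigma\theta}}.$$
The symbols $\nabla\psi$ and $\nabla^2\psi$ refer to the first argument. Lemma 8 shows that $Q(\Sigma)=\nabla^2\psi(0,\Sigma)$.

Up to a small error, the mean search direction depends on the noise only through its covariance. Theorem 1 and Proposition 2 are proved in Appendix A.

**Theorem 1 (Mean search direction).** *Let $K$ bound the standardized third absolute moments of all one-dimensional projections of $\nabla f_\xi(x)$; one may take $K=\sigma/\sigma_0$. For every $\rho$ and every batch size $b$,*
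$$\Big\|\mathbb E[\hat g_t\mid x_t=x]-\nabla f(x)-\rho H(x)\nabla\psi\big(\sqrt b\,\nabla f(x),\Sigma(x)\big)\Big\|\le\frac{\rho L(K+1)}{\sqrt b}+\frac{M\rho^2}2 .$$

Linearizing the approximating field at a critical point gives $J_{b\rho^2}$, where
$$J_\beta(x)=H(x)+\sqrt\beta\,H(x)Q(\Sigma(x))H(x).$$
This matrix is nondecreasing in $\beta$. We define the **critical batch size** of $x$ by
$$b^*(x)=\frac{\beta^*(x)}{\rho^2},\qquad \beta^*(x)=\min\{\beta\ge0:J_\beta(x)\succeq0\}.\tag{2}$$
It is zero exactly when $H(x)\succeq0$.

**Proposition 2.** *Suppose that $H(x)$ has a negative eigenvalue, and let $-\lambda_-$ be the one closest to zero. Then, with $\Sigma=\Sigma(x)$,*
$$\frac{\operatorname{tr}\Sigma-2\|\Sigma\|}{\rho^2\lambda_-^2}\le b^*(x)\le\frac{\operatorname{tr}\Sigma+2\|\Sigma\|}{\rho^2\lambda_-^2}.$$

The two bounds agree asymptotically when the noise is spread over many directions.

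### 2.4 Convergence analysis of SAM

#### 2.4.1 Constant batch size and decaying learning rate

Consider a constant batch size $b$ and learning rates satisfying
$$\eta=\eta_0\ge\eta_1\ge\dots\ge\eta_{T-1}>0,\qquad \sum_{t<T}\eta_t\ge\frac{\eta T}2.\tag{3}$$
This includes constant, cosine-annealing, and linear schedules. Draw $\tau\in\{0,\dots,T-1\}$ independently of the run, with probabilities proportional to $\eta_t$. Put
$$\Delta=f(x_0)-\inf f,\qquad \epsilon=\sqrt{\eta/b},\qquad \mu=\eta^{1/4}\log(1/\eta)+\rho^2/\eta.$$
Theorem 3 and Corollary 4 are proved in Appendix B.

**Theorem 3 (Second-order convergence).** *For every $\bar\beta>0$ and $p\in(0,1)$, there are $C,\bar\eta>0$, depending only on $L,M,\sigma,\sigma_0,\bar\beta,p$, with the following property. Suppose that (3) holds and*
$$\rho^2\le\eta\le\bar\eta,\qquad b\rho^2\le\bar\beta,\qquad T\ge b(1+\Delta)/\eta^2.$$
*Then, from any initial point, SAM satisfies with probability at least $1-p$*
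$$\|\nabla f(x_\tau)\|\le\min\Big\{C\epsilon+L\rho,\ \frac{C\mu^{1/4}}{\sqrt b}\Big\},\qquad J_{b\rho^2}(x_\tau)\succeq-C\mu I.$$

Suppose that $x$ is a strict saddle and $b\le(1-\delta)b^*(x)$. By continuity, $J_{b\rho^2}$ has an eigenvalue below a fixed negative number on a fixed neighborhood of $x$. The probability that $x_\tau$ lies in this neighborhood therefore tends to zero with $\mu$. The saddle need not be isolated.

**Corollary 4 (Approximate local minima).** *Suppose in addition that, for some $\delta\in(0,1)$,*
$$b\le(1-\delta)\inf_x\frac{\operatorname{tr}\Sigma(x)-2\|\Sigma(x)\|}{L^2\rho^2}.\tag{4}$$
*Then, with probability at least $1-p$,*
$$\|\nabla f(x_\tau)\|\le C\epsilon/\delta,\qquad \nabla^2f(x_\tau)\succeq-(C\mu/\delta)I.$$

For fixed $b$ and $\rho\le\eta^{5/8}$, SAM thus reaches gradient norm $O(\epsilon)$ and curvature at least $-\tilde O(\sqrt\epsilon)$ with $O(\epsilon^{-4})$ sample gradients. This is the dependence on $\epsilon$ obtained for perturbed SGD by Jin et al. (2021). For $b\asymp\rho^{-2}$ satisfying (4) and $\eta=\rho$, the gradient norm is $O(\rho^{3/2})$. That is below the order-$\rho$ floor that holds under weaker assumptions.

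#### 2.4.2 Increasing batch size and constant learning rate

Call a compact $C^2$ manifold $\mathcal M$ of critical points *nondegenerate* if $\ker H(x)$ is its tangent space at each $x\in\mathcal M$. A critical point with invertible Hessian is an example. The next theorem covers constant and increasing batch sizes. Theorems 5 and 6 are proved in Appendix C.

**Theorem 5 (Trapping).** *Let $\mathcal M$ be nondegenerate and let $\beta_0>\sup_{\mathcal M}\beta^*$. For every sufficiently small $r>0$, there are $c,\bar\eta,\bar\rho>0$ with the following property. Suppose that $\rho\le\bar\rho$, $\eta_t\le\bar\eta$, $b_t\ge\beta_0/\rho^2$, and $\eta_t/b_t$ is nonincreasing. If $\operatorname{dist}(x_0,\mathcal M)\le r\rho/2$, then for every $T\le\infty$,*
$$\mathbb P\big(\operatorname{dist}(x_t,\mathcal M)>r\rho\text{ for some }t\le T\big)\le3\sum_{t<T}\exp\Big(-\frac{c\rho^2b_t}{\eta_t}\Big).\tag{5}$$
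*The same holds for GSAM with any $\alpha\in\mathbb R$ and every sufficiently small $r$, provided that $\beta_0$ is large enough in terms of $r$, $\alpha$, and the problem.*

If the learning rate is a small constant and $b_t/\log t\to\infty$, the series in (5) converges. An iterate that comes within $r\rho/2$ of a nondegenerate critical point late in training then stays within $r\rho$ of it forever, with probability tending to one.

Theorem 5 also shows that (4) is sharp. Take
$$f_\xi(x)=L\sum_i\cos x_i+\langle\xi,x\rangle,$$
with $\xi$ uniform on $\{\pm\sigma e_1,\dots,\pm\sigma e_d\}$. Corollary 4 applies below $(1-2/d)\sigma^2/(L\rho)^2$. Above $(1+2/d)\sigma^2/(L\rho)^2$, the global maximum $x=0$ is a trap.

#### 2.4.3 Classification of the limit points

Suppose that $f$ has finitely many critical points, all with invertible Hessian, and that $\liminf_{\|x\|\to\infty}\|\nabla f(x)\|>0$. Fix $\beta>0$ different from $\beta^*(x)$ at every critical point, and let
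$$\mathcal S_\beta=\{x:\nabla f(x)=0,\ \beta^*(x)<\beta\}.$$

Consider runs of SAM indexed by $\rho\to0$. For the first $T$ steps, use $b=\lceil\beta/\rho^2\rceil$ and a schedule (3), where
$$\rho^2/\eta\to0,\qquad \eta\log(1/\rho)\to0,\qquad b(1+\Delta)/\eta^2\le T\le\rho^{-O(1)}.$$
The run may stop at $T$. It may also continue forever with $b_t\ge b$ and $\eta_t\le\eta$, provided that $\eta_t/b_t$ remains nonincreasing and is at most $(\eta/b)(T/t)^a$ for a fixed $a>0$.

**Theorem 6 (Critical points selected by SAM).** *For every sufficiently small $r>0$, each of the following holds with probability tending to one.*

1. *From any fixed $x_0$, there is $x^*\in\mathcal S_\beta$ such that $\|x_t-x^*\|\le r\rho$ for all $t\ge T$.*
2. *If $x^*\in\mathcal S_\beta$ and $\|x_0-x^*\|\le r\rho/2$, then $\|x_t-x^*\|\le r\rho$ for all $t$.*

For small $\beta$, the set $\mathcal S_\beta$ consists exactly of the local minima. For large $\beta$, it contains every critical point. It depends on $b\rho^2$ and not on the learning rate.

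## 3 Principal component analysis from random initialization

The traps in Theorem 5 have width of order $\rho$. In high dimension this is enough, because a random unit vector has overlap only about $d^{-1/2}$ with a given unstable direction.

Let $v$ be a unit vector and let $\gamma>0$. Consider
$$f_\xi(x)=\tfrac14\|x\|^4-\tfrac12\langle\xi,x\rangle^2,\qquad \xi\sim N(0,I+\gamma vv^\top),$$
with batches as in (A3). Up to a term independent of $x$, this loss is $\frac14\|xx^\top-\xi\xi^\top\|_F^2$. The only local minima of $f$ are the global minima $\pm\sqrt{1+\gamma}\,v$. The unit vectors orthogonal to $v$ are saddles with $\lambda_-=\gamma$ and $\operatorname{tr}\Sigma=d+\gamma+1$. Proposition 2 suggests the threshold
$$b^*=\frac d{\gamma^2\rho^2}.$$
This problem does not satisfy (A1) and (A2), so Appendix D gives a separate proof.

**Theorem 7 (Sharp transition from success to failure).** *For $\gamma>0$ and $\delta\in(0,1/2)$, there are $\bar\eta,\bar\rho,c,C>0$ with the following property. Fix $\rho\le\bar\rho$ and a constant learning rate $\eta\le\bar\eta$. Let $d$ be sufficiently large and let $x_0$ be uniform on the unit sphere.*

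1. *If $\delta b^*\le b_t\le(1-\delta)b^*$ for all $t$, then with probability at least $1-\delta$, SAM is within $C\rho$ of a global minimum at step $\lceil C\eta^{-1}\log d\rceil$. SGD has this property whenever $b_t\ge\delta b^*$.*
2. *If $b_t\ge(1+\delta)b^*$ for all $t$, then for every $T\le\infty$, with probability at least $1-\delta-C\sum_{t<T}e^{-c\rho^2b_t}$, SAM satisfies*
$$|\langle v,x_t\rangle|\le\rho\quad\text{and}\quad\big|\|x_t\|^2-1\big|\le\rho\qquad\text{for all }t\le T.$$

In the second case, SAM fails to find $v$ for $e^{\Omega(d)}$ steps. It fails forever if the batch size also doubles at fixed intervals. The pairs $(\eta/4,b^*/2)$ and $(\eta,2b^*)$ have the same ratio of learning rate to batch size, yet the first succeeds and the second fails.

## 4 Conclusion

At small radius and learning rate, the critical points selected by SAM are determined by $b\rho^2$ through (2). Below the threshold (4), SAM retains SGD's ability to find approximate local minima. Raising the batch size past the threshold of a saddle makes that saddle attracting, which decaying the learning rate in Theorem 6 does not do. Keeping the same set $\mathcal S_\beta$ at a larger batch size calls for the scaling $\rho\propto b^{-1/2}$.

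## Appendix A. Proofs of Theorem 1 and Proposition 2

Below, $c,C$ are positive constants that may change between lines, and $\mathbb E_t$ is expectation given the past before $B_t$ is drawn. We use two standard inequalities.

- **Berry–Esseen** (Shevtsova, 2011). For $b$ i.i.d. variables with standardized third absolute moment at most $K$, the distribution function of their standardized sum is uniformly within $K/(2\sqrt b)$ of the standard normal one.
- **Vector Hoeffding** (Pinelis, 1994). The mean $\bar X$ of $b$ independent centered vectors of norm at most $R$ satisfies $\mathbb P(\|\bar X\|\ge s)\le2e^{-bs^2/(2R^2)}$.

We also use the classical identities, for $\theta\sim N(0,I)$,
$$\|g\|=\sqrt{\pi/2}\;\mathbb E|\langle\theta,g\rangle|,\qquad u(g)=\sqrt{\pi/2}\;\mathbb E\big[\theta\operatorname{sign}\langle\theta,g\rangle\big].\tag{6}$$

### A.1 The smoothed norm

**Lemma 8.** *Let $\Sigma\succeq\sigma_0^2I$ and $\operatorname{tr}\Sigma\le\sigma^2$.*

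*(a) $\nabla\psi(g,\Sigma)=\mathbb E\,u(g+\Sigma^{1/2}\theta)$ and $0\preceq\nabla^2\psi(g,\Sigma)\preceq\nabla^2\psi(0,\Sigma)=Q(\Sigma)$.*

*(b) The derivatives of $\psi$ in $(g,\Sigma)$ of orders one to three are bounded in terms of $\sigma,\sigma_0$.*

*(c) For $\|g\|\le R$, we have $\langle g,\nabla\psi\rangle-\langle g,\nabla^2\psi\,g\rangle\ge c\|g\|^4$, where $c$ depends only on $R,\sigma,\sigma_0$.*

*Proof.* Let $s_\theta^2=\theta^\top\Sigma\theta$ and $\varphi(a,w)=\mathbb E|a+\sqrt wZ|$, where $Z$ is standard normal with density $\phi$. By (6),
$$\psi(g,\Sigma)=\sqrt{\pi/2}\;\mathbb E\,\varphi(\langle\theta,g\rangle,s_\theta^2).$$
Direct differentiation gives
$$\partial_a\varphi=2\int_0^{a/\sqrt w}\phi,\qquad \partial_a^2\varphi=2\,\partial_w\varphi=\frac2{\sqrt w}\,\phi\Big(\frac a{\sqrt w}\Big).$$
The gradient formula in (a) follows from the definition of $\psi$. The rest of (a) follows from
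$$\nabla^2\psi(g,\Sigma)=\mathbb E\Big[\frac{\theta\theta^\top}{s_\theta}\exp\Big(-\frac{\langle\theta,g\rangle^2}{2s_\theta^2}\Big)\Big].$$

For (b), homogeneity lets us take $\theta$ uniform on the unit sphere, at the cost of a factor $\mathbb E\|\theta\|\le\sqrt d\le\sigma/\sigma_0$. The derivatives of $\varphi$ of orders one to three are bounded on $w\ge\sigma_0^2$.

The expression in (c) equals $\sqrt{\pi/2}\,\mathbb E[s_\theta\,\chi(\langle\theta,g\rangle/s_\theta)]$, where
$$\chi(z)=2z\int_0^z(\phi(s)-\phi(z))\,ds.$$
The argument of $\chi$ has modulus at most $R/\sigma_0$. On this range $\chi(z)\ge cz^4$, which gives (c). ∎

### A.2 Proof of Theorem 1

Write $H_B=\nabla^2f_B(x)$ and $u=u(\nabla f_B(x))$. Taylor's theorem gives
$$\|\hat g_t-\nabla f_B(x)-\rho H_Bu\|\le M\rho^2/2.\tag{7}$$
For every unit vector $v$,
$$|\mathbb E\langle v,(H_B-H)u\rangle|\le\mathbb E\|(H_B-H)v\|\le L/\sqrt b.$$

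It remains to approximate $\mathbb Eu$. Let $X=\sqrt b\,\nabla f_B(x)$ and $Y\sim N(\sqrt b\,\nabla f(x),\Sigma(x))$. For each fixed $\theta$, Berry–Esseen gives
$$|\mathbb E\operatorname{sign}\langle\theta,X\rangle-\mathbb E\operatorname{sign}\langle\theta,Y\rangle|\le K/\sqrt b.$$
By (6), for every unit vector $v$,
$$|\langle v,\mathbb Eu(X)-\mathbb Eu(Y)\rangle|\le\sqrt{\pi/2}\;\mathbb E|\langle\theta,v\rangle|\,\frac K{\sqrt b}=\frac K{\sqrt b}.$$
Since $u=u(X)$, these estimates and Lemma 8(a) prove the theorem. ∎

### A.3 Proof of Proposition 2

In an eigenbasis of $\Sigma$, the matrix $Q$ is diagonal with entries $Q_{ii}=\mathbb E[\theta_i^2/s_\theta]$. Jensen's inequality, under the probability measure with density $\theta_i^2$ relative to $N(0,I)$, gives
$$Q_{ii}\ge(\mathbb E\theta_i^2s_\theta^2)^{-1/2}\ge(\operatorname{tr}\Sigma+2\|\Sigma\|)^{-1/2}.\tag{8}$$

For the opposite bound, assume $\operatorname{tr}\Sigma>2\|\Sigma\|$, since otherwise the lower bound on $b^*$ is trivial. Then $d\ge3$, so $s_\theta^{-2}$ is integrable. Gaussian integration by parts gives
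$$1=\mathbb E\frac{\langle\theta,\Sigma\theta\rangle}{s_\theta^2}=\mathbb E\Big[\frac{\operatorname{tr}\Sigma}{s_\theta^2}-\frac{2\theta^\top\Sigma^2\theta}{s_\theta^4}\Big]\ge(\operatorname{tr}\Sigma-2\|\Sigma\|)\,\mathbb Es_\theta^{-2}.$$
With the other coordinates fixed, $1/s_\theta$ decreases in $\theta_i^2$, so the two are negatively correlated. Therefore
$$Q_{ii}\le\mathbb Es_\theta^{-1}\le(\operatorname{tr}\Sigma-2\|\Sigma\|)^{-1/2}.\tag{9}$$
Finally, for $q>0$, the matrix $H+\sqrt\beta\,qH^2$ is positive semidefinite exactly when $\beta\ge(q\lambda_-)^{-2}$. Apply this with the bounds (8) and (9). ∎

## Appendix B. Proofs of Theorem 3 and Corollary 4

### B.1 Rescaling

Put $y=\sqrt b\,x$ and $\kappa=\rho\sqrt b\le\bar\beta^{1/2}$. With $f,H,\Sigma$ evaluated at $x$, define
$$G(y)=\sqrt b\,\nabla f,\qquad \Phi(y)=bf+\kappa\psi(G,\Sigma),$$
$$k(y)=G+\kappa H\nabla\psi(G,\Sigma),\qquad A(y)=H+\kappa H\nabla^2\psi(G,\Sigma)H.$$
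The matrix $A$ is symmetric and bounded. By Lemma 8(a),
$$A(y)\preceq J_{b\rho^2}(x)\quad\text{for every }y.\tag{10}$$
Constants in this appendix depend only on the parameters listed in Theorem 3.

**Lemma 9.** *If $\bar\eta$ is small enough, SAM can be written as*
$$y_{t+1}=y_t-\eta_t\big(k(y_t)+e(y_t)+\zeta_t\big),$$
*with the following properties.*

*(a) $\|e\|\le C\rho$, $\mathbb E_t\zeta_t=0$, $\mathbb E_t\|\zeta_t\|^4\le C$, and $\mathbb E_t\langle v,\zeta_t\rangle^2\ge c$ for all unit vectors $v$.*

*(b) $\nabla\Phi$ is $C$-Lipschitz and $\|\nabla\Phi-k\|\le C\rho$.*

*(c) If $y',y''$ are within distance $r\le1$ of $y$, then*
$$\|k(y')-k(y'')-A(y)(y'-y'')\|\le C(r\|y'-y''\|+\rho).$$

*Proof.* (a) Take $\zeta_t=\sqrt b(\hat g_t-\mathbb E_t\hat g_t)$. Theorem 1 bounds $e$. By (A1),
$$\sqrt b\,\hat g_t=G+\Xi+W,\qquad \Xi=\sqrt b(\nabla f_B-\nabla f),\qquad\|W\|\le\kappa L.$$
Vector Hoeffding gives the fourth moment bound.

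If $\kappa L\le\sigma_0/2$, the standard deviation of $\langle v,\Xi+W\rangle$ is at least $\sigma_0/2$. Otherwise $b\ge\sigma_0^2/(4L^2\bar\eta)$ is large. Berry–Esseen then shows that each of the two events $\pm\langle v,\Xi\rangle\ge\bar\beta^{1/2}L+1$ has probability at least $c$. On these events, $\pm\langle v,\Xi+W\rangle\ge1$, which gives the variance bound.

(b) By (A1) and (A2), $H$, $\Sigma$, and $D_x\Sigma$ are bounded and $C$-Lipschitz in $x$. Hence they are $C/\sqrt b$-Lipschitz in $y$. Also $D_yG=H$. The chain rule gives
$$\nabla\Phi=k+\rho\,(D_x\Sigma)^*\partial_\Sigma\psi,$$
and both claims follow from Lemma 8(b).

(c) In the second term of $k$, freeze $H$ and $\Sigma$ at their values at $y$. This changes $k$ on the ball by at most $C\kappa r/\sqrt b\le C\rho$. The resulting map has derivative $A(y)+O(r)$ throughout the ball. ∎

### B.2 Escape from negative curvature

Set $a=p/16$ and $N=\lceil3\eta^{-5/4}/a\rceil$. Call a time $t$ *good* if $t+N<T$ and $\eta_{t+N}\ge a\eta$.

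**Lemma 10.** *There is $c_0>0$ such that, for every $K_1\ge1$, the following holds for sufficiently large $K_2$ and sufficiently small $\eta$. Suppose that $t$ is good and $\lambda_{\min}(A(y_t))\le-K_2\mu$. Then, with conditional probability at least $c_0$, the iterates leave the ball of radius $r=K_1\eta^{1/4}$ about $y_t$ within $N$ steps.*

*Proof.* Condition on $y_t$ and reindex time so that $t=0$; the learning rates in the window lie in $[a\eta,\eta]$. Let $A=A(y_0)$, let $-\lambda$ be its smallest eigenvalue, and let $v$ be a corresponding unit eigenvector. We may assume $r\le1$ and $\eta\|A\|\le1$.

Define $\Pi_j=\prod_{i<j}(1+\lambda\eta_i)$, and let $n$ be the first index with $\Pi_n\ge1/\eta$. Since $\log(1+z)\ge z/2$ on $[0,1]$ and $\lambda\ge\eta^{1/4}\log(1/\eta)$,
$$n\le N,\qquad \sum_{i<n}\eta_i\le\frac{3\log(1/\eta)}\lambda.$$
Put $s=\sqrt{\eta/\lambda}$. Telescoping $\Pi_i^{-1}$ and $\Pi_i^{-2}$ gives
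$$\sum_{i<n}\frac{\eta_i}{\Pi_{i+1}}\le\frac1\lambda,\qquad \frac a4s^2\le\sum_{i<n}\frac{\eta_i^2}{\Pi_{i+1}^2}\le s^2.\tag{11}$$

Run two independent copies $y_j,y_j'$ from $y_0$, and let $\nu$ be the first time either leaves the ball. By Lemma 9, their difference agrees up to time $\nu$ with the solution of
$$D_0=0,\qquad D_{j+1}=(I-\eta_jA)D_j-\eta_j(\zeta_j-\zeta_j'+R_j).$$
Here $\|R_j\|\le C(r\|D_j\|+\rho)$, and we set $R_j=0$ for $j\ge\nu$.

The matrices $(I-\eta_jA)/(1+\lambda\eta_j)$ are deterministic symmetric contractions fixing $v$. Unrolling the recursion splits $D_j/\Pi_j$ into a noise sum $X_j$ and a remainder sum $Y_j$. By orthogonality of martingale differences and (11), $\|X_j\|_{L^2}\le Cs$. With $z=\max_{j\le n}\|D_j/\Pi_j\|_{L^2}$, we also have
$$\|Y_j\|_{L^2}\le C\frac{r\log(1/\eta)}\lambda z+C\frac\rho\lambda\le C\frac{K_1}{K_2}z+\frac{Cs}{\sqrt{K_2}}.$$
The last step uses both terms in the definition of $\mu$. For large $K_2$, it follows that $z\le Cs$, and then
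$$\|Y_n\|_{L^2}\le C\big(K_1/K_2+K_2^{-1/2}\big)s.\tag{12}$$

Next,
$$\langle v,X_n\rangle=-\sum_{i<n}\frac{\eta_i}{\Pi_{i+1}}\langle v,\zeta_i-\zeta_i'\rangle.$$
By Lemma 9(a) and (11), its second moment is at least $cs^2$. By Burkholder's inequality, its fourth moment is at most $Cs^4$. The Paley–Zygmund inequality therefore gives
$$\mathbb P(\|X_n\|\ge2c_1s)\ge3c_0,$$
with $c_0,c_1>0$ independent of $K_1,K_2$.

By (12), we can choose $K_2$ so that $\mathbb P(\|Y_n\|>c_1s)\le c_0$. With probability at least $2c_0$, we then have
$$\|D_n\|\ge c_1s/\eta\ge c\eta^{-1/2}>2r.$$
This forces $\nu\le n$. By symmetry, each copy leaves the ball with probability at least $c_0$. ∎

### B.3 Proof of Theorem 3

*Step 1: The mean direction is small.* Lemma 9(a),(b) and the descent lemma give, for small $\eta$,
$$\mathbb E_t\Phi(y_{t+1})\le\Phi(y_t)-\tfrac12\eta_t\|k(y_t)\|^2+C\eta_t(\eta+\rho^2).$$
Since $\|\nabla f(x_0)\|^2\le2L\Delta$ and $\psi\ge0$, we have $\Phi(y_0)-\inf\Phi\le Cb(1+\Delta)$. Summing and using the assumptions on $T$ and $\rho$ yields
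$$\mathbb E\|k(y_\tau)\|^2\le C\eta.\tag{13}$$

*Step 2: Most windows have small displacement.* By (3),
$$\mathbb P(\tau\text{ is not good})\le2a+2N/T\le p/4$$
for small $\eta$. For good $t$, Doob's inequality gives
$$\mathbb E\max_{j\le N}\|y_{t+j}-y_t\|^2\le C\eta^2\Big(N\sum_{j<N}\mathbb E\|k(y_{t+j})\|^2+N^2\rho^2+N\Big).$$
For such $t$, we have $\mathbb P(\tau=t)\le a^{-1}\mathbb P(\tau=t+j)$ whenever $j\le N$. Averaging and using (13) gives
$$\mathbb E\Big[\mathbf 1_{\tau\text{ good}}\max_{j\le N}\|y_{\tau+j}-y_\tau\|^2\Big]\le C(\eta^3N^2+\eta^2N)\le C\sqrt\eta.$$

*Step 3: Negative curvature is rare.* Lemma 10 and Markov's inequality imply
$$\mathbb P\big(\tau\text{ good},\ \lambda_{\min}(A(y_\tau))\le-K_2\mu\big)\le\frac C{c_0K_1^2}.$$
Choose $K_1$ to make this at most $p/4$, and then choose $K_2$ and $\bar\eta$. Together with (13), this shows that with probability at least $1-p$,
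$$\|k(y_\tau)\|\le C\sqrt\eta,\qquad A(y_\tau)\succeq-C\mu I.\tag{14}$$
The bound on $J_{b\rho^2}$ follows from (10). The inequality $\|G\|\le\|k\|+\kappa L$ gives the first gradient bound and shows that $\|G(y_\tau)\|\le C$.

*Step 4: Noncritical equilibria are excluded.* At $y_\tau$, put $w=\nabla\psi(G,\Sigma)$. Then $\|w\|\le1$ and $\kappa Hw=k-G$. By (14) and Lemma 8(b),(c),
$$-C\mu\le\kappa\langle w,Aw\rangle=\langle w,k-G\rangle+\langle k-G,\nabla^2\psi\,(k-G)\rangle\le-c\|G\|^4+C\sqrt\eta.$$
Since $\sqrt\eta\le\mu$, we obtain $\|G\|\le C\mu^{1/4}$, which is the second gradient bound. ∎

### B.4 Proof of Corollary 4

By (4) and (9), $\kappa L\|Q\|\le\sqrt{1-\delta}\le1-\delta/2$. Lemma 8(a) and $\nabla\psi(0,\Sigma)=0$ give $\|\nabla\psi(G,\Sigma)\|\le\|Q\|\|G\|$. Hence $\|k\|\ge\delta\|G\|/2$.

If $Hv=-\lambda v$ with $\lambda>0$ and $\|v\|=1$, then
$$\langle v,Av\rangle\le-\lambda+\kappa\lambda^2\|Q\|\le-\delta\lambda/2.$$
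Both conclusions now follow from (14). ∎

## Appendix C. Proofs of Theorems 5 and 6

### C.1 Proof of Theorem 5

Consider one step from a point $x$ with $\operatorname{dist}(x,\mathcal M)\le r\rho$. Let $x^*$ be a nearest point of $\mathcal M$, and write $H_*=H(x^*)$ and $\beta=b_t\rho^2$. Define
$$z=\frac{x-x^*}\rho,\qquad g=\frac{\nabla f(x)}\rho,\qquad\omega=\frac{\nabla f_B(x)-\nabla f(x)}\rho,\qquad w=\frac{\hat g_t}\rho.$$
The vector $z$ is normal to $\mathcal M$, so $\|H_*z\|\ge c\|z\|$ by compactness. Also $g=H_*z+O(\rho)$ and $\|w\|\le C(1+\|\omega\|)$. The next value of $z$ satisfies
$$\|z^+\|^2\le\|z-\eta_tw\|^2=\|z\|^2-2\eta_t\langle z,w\rangle+\eta_t^2\|w\|^2.\tag{15}$$

*Step 1: Inward drift.* Theorem 1 gives
$$\mathbb E_t\langle z,w\rangle=\langle z,H_*z\rangle+\big\langle g,\nabla\psi(\sqrt\beta\,g,\Sigma(x))\big\rangle+O(\rho),\tag{16}$$
uniformly in $\beta\ge\beta_0$. By convexity of $\psi$, the second term is nondecreasing in $\beta$. Replacing $\beta$ by $\beta_0$ and expanding at zero gives
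$$\mathbb E_t\langle z,w\rangle\ge\langle z,J_{\beta_0}(x^*)z\rangle-C\|z\|^3-C\rho.$$
Let $\beta_1=\sup_{\mathcal M}\beta^*$. Then $J_{\beta_0}\succeq(\sqrt{\beta_0}-\sqrt{\beta_1})H_*QH_*$, so the quadratic term is at least $c\|z\|^2$ by (8).

Fix a sufficiently small $r$; constants may now depend on it. For small $\rho$, there is $c_1>0$ such that
$$\mathbb E_t\langle z,w\rangle\ge4c_1\quad\text{on the annulus }r/4\le\|z\|\le r.\tag{17}$$

*Step 2: Fluctuations.* On the annulus, $\|g\|\ge c$, so
$$\|u(g+\omega)-u(g)\|\le2\|\omega\|/\|g\|\le C\|\omega\|.$$
By (7),
$$\langle z,w\rangle=\langle z,g+H(x)u(g)\rangle+R+O(\rho),\qquad|R|\le C\big(\|\omega\|+\|(H_B-H(x))z\|\big).$$
Vector Hoeffding gives $\mathbb P_t(|R|\ge s)\le4e^{-c\beta s^2}$. Thus $X_t=R-\mathbb E_tR$ satisfies
$$\mathbb E_te^{sX_t}\le e^{C_1s^2/(b_t\rho^2)}\qquad(s\in\mathbb R).\tag{18}$$
For small $\rho$, (17) gives $\langle z,w\rangle\ge3c_1+X_t$. Set $X_t=0$ off the annulus.

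Call step $t$ *exceptional* if $\eta_t\|\omega\|^2>c_2$. This has probability at most $2e^{-c\rho^2b_t/\eta_t}$. Choose $c_2$ and $\bar\eta$ so that every other step from $\|z\|\le r$ has $\eta_t\|w\|^2\le c_1$ and $\eta_t\|w\|\le r/4$. For such a step from the annulus, (15) becomes
$$\|z_{t+1}\|^2\le\|z_t\|^2-2\eta_t(c_1+X_t).\tag{19}$$

*Step 3: Excursions.* Suppose that the first exit occurs at time $t_2\le T$, with no earlier exceptional step. Let $t_1$ be the smallest time such that $\|z_t\|\ge r/4$ throughout $[t_1,t_2]$. Then $\|z_{t_1}\|\le r/2$, so (19) implies
$$\sum_{t=t_1}^{t_2-1}\eta_t(-X_t-c_1)\ge3r^2/8.\tag{20}$$

For a fixed value of $t_1$, put $s=c_1\rho^2b_{t_1}/(C_1\eta_{t_1})$. By (18) and the monotonicity of $\eta_t/b_t$, the exponential of $s$ times the sum in (20) is a supermartingale in $t_2$. The maximal inequality bounds the probability that (20) ever holds by $e^{-3sr^2/8}$. A union bound over $t_1$ and the exceptional steps proves (5).

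*Step 4: GSAM.* The additional term changes $w$ by at most $|\alpha|(\|g\|+\|\omega\|)$ in norm. It therefore lowers $\langle z,w\rangle$ by at most $|\alpha|\|z\|(\|g\|+\|\omega\|)$. Convexity gives, for every vector $G$,
$$\langle G,\nabla\psi(G,\Sigma)\rangle\ge\psi(G,\Sigma)-\psi(0,\Sigma)\ge\|G\|-\sigma.$$
By (16), the expectation of the resulting lower bound on $\langle z,w\rangle$ is at least
$$\|H_*z\|-(1+|\alpha|)L\|z\|^2-C(\beta_0^{-1/2}+\rho).$$
Choosing $r$ small and then $\beta_0$ large gives (17) for this lower bound. Include $-|\alpha|\|z\|\|\omega\|$ in $R$. Steps 2 and 3 then apply without change. ∎

### C.2 Proof of Theorem 6

Here $\mu\to0$. The right side of (5), with $\beta_0=\beta$ and summed over the entire run, is at most $CTe^{-c/\eta}\to0$. This proves part 2.

For part 1, fix $p>0$. By Theorem 3, with probability at least $1-p$,
$$\|\nabla f(x_\tau)\|=o(\rho),\qquad J_{b\rho^2}(x_\tau)\succeq-o(1)I.$$
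The assumptions on $f$ then place $x_\tau$ within $o(\rho)$ of a critical point $x^*$. There are finitely many critical points, so continuity gives $J_\beta(x^*)\succeq0$ once $\rho$ is small. Since $\beta\ne\beta^*(x^*)$, we have $x^*\in\mathcal S_\beta$.

The index $\tau$ is independent of the batches. Conditioning on $\tau$ and $x_\tau$ and applying Theorem 5 from that time shows that the iterates remain within $r\rho$ of $x^*$ with probability $1-o(1)$. Finally, let $p\to0$. ∎

## Appendix D. Proof of Theorem 7

Constants here depend only on $\gamma,\delta$. Write
$$S=I+\gamma vv^\top,\qquad m=\langle v,x\rangle,\qquad q=\|x\|^2-1.$$
After adding a constant to the loss,
$$f=\tfrac14q^2-\tfrac12\gamma m^2,\qquad\nabla f=qx-\gamma mv,\qquad H=qI+2xx^\top-\gamma vv^\top.$$
Let $W=b^{-1}\sum_i\xi_i\xi_i^\top-S$. The mini-batch gradient is $g=\nabla f-Wx$.

### D.1 Concentration

Fix $x$ in the bounded set $\{f\le1/8\}$, and let $P$ project onto a plane containing $x$ and $v$. Let $\iota>0$ be a small constant, chosen below. For $b\ge\delta b^*$, small $\rho$, and large $d$, with probability at least $1-Ce^{-c\rho^2b}$,
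$$\|W\|\le C\rho,\qquad\|PWx\|\le\iota\rho,\qquad\Big|\|(I-P)Wx\|-\sqrt{\langle x,Sx\rangle d/b}\Big|\le\iota\rho.\tag{21}$$
The constant in the first bound does not depend on $\iota$.

The first bound is the Gaussian sample covariance inequality, using $d/b\le C\rho^2$. The second is Bernstein's inequality in two coordinates (Vershynin, 2018, Theorems 4.6.1 and 2.8.1).

For the third, condition on the vectors $P\xi_i$. Then $(I-P)Wx$ is centered Gaussian with covariance
$$b^{-1}\big(\langle x,Sx\rangle+\langle x,Wx\rangle\big)(I-P).$$
The claim follows from the second bound and concentration of the Gaussian norm.

### D.2 Large batches

We show that, on (21), the set $\{|m|\le r\rho,\ |q|\le r\rho\}$ is invariant. Choose $r\le1$ small, then $\iota$ small relative to $r$, and then $\bar\eta,\bar\rho$ small.

In this set, $b\ge(1+\delta)b^*$ implies
$$\|g\|\le\frac{\gamma\rho}{\sqrt{1+\delta}}+C(r+\iota+\rho)\rho\le(1-\delta/8)\gamma\rho.\tag{22}$$
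Since $\|W\|\le C\rho$, we have $\hat g=g+\rho Hu(g)+O(\rho^2)$. Thus one step changes $m$ and $q$ by at most $C\eta\rho\le r\rho/2$. Moreover,
$$\langle v,g\rangle=-\gamma m+O(\iota\rho+\rho^2),\qquad\langle x,g\rangle=q+O(\iota\rho+\rho^2).$$
When $g\ne0$, the updates are
$$m^+-m=\eta\Big(\frac{\gamma\rho}{\|g\|}-1\Big)\langle v,g\rangle+O(\eta\rho^2),$$
$$q^+-q=-2\eta\Big(1+\frac{2\rho}{\|g\|}\Big)\langle x,g\rangle+O(\eta\rho^2).$$

By (22), the first parenthesis is at least $\delta/8$. If $|m|\ge r\rho/2$, then $g\ne0$ and $m$ moves toward zero. The same holds for $q$. This proves invariance.

Initially $q_0=0$, and $|m_0|\le r\rho$ with probability at least $1-\delta$ for large $d$. A union bound for (21) proves part 2.

### D.3 Small batches

*Step 1: Descent.* On (21), $\|\hat g-\nabla f\|\le C\rho$. For small $\eta$,
$$f(x^+)\le f(x)-\tfrac12\eta\|\nabla f(x)\|^2+C\eta\rho^2.\tag{23}$$
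The restriction of $f$ to any plane containing $v$ is the same two-dimensional function, and its gradient lies in that plane. Compactness arguments therefore give constants independent of $d$.

The critical values are $\min f$, $0$, and $1/4$. By (23), for each fixed small $\ell>0$, both $\{f\le\ell\}$ and $\{f\le-\ell\}$ are invariant once $\rho$ is small. Indeed, $f$ decreases in a band just below either level, and elsewhere one step raises it by at most $C\eta\rho^2$.

Fix a small constant $\bar m>0$, and set $\ell=\min(1,\gamma)\bar m^2/256$. Since $f(x_0)\le0$, the iterates remain in $\{f\le\ell\}$. In particular, $|q|\le C\bar m$ whenever $|m|\le\bar m$.

*Step 2: Growth of the overlap.* While $|m|\le\bar m$, the inequality $b\le(1-\delta)b^*$ and (21) give, for small $\bar m$ and $\iota$,
$$\|g\|\ge\|(I-P)Wx\|\ge(1+\delta/4)\gamma\rho.\tag{24}$$
Put $h=\rho/\|g\|$ and $\tilde q=\|x+hg\|^2-1=q+O(\rho)$. The exact update is
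$$\frac{m^+-m}\eta=(\gamma-\tilde q)\big[(1-h(\gamma-q))m-h\langle v,Wx\rangle\big]+\langle v,Wx\rangle+h\langle v,W\nabla f\rangle-h\langle v,W^2x\rangle.$$

Given $x$, both $\langle v,Wx\rangle$ and $\langle v,W\nabla f\rangle$ are centered with variance $O(1/b)$. Also,
$$\mathbb E_t\langle v,W^2x\rangle=\frac{(1+\gamma)(d+1+2\gamma)}b\,m=O(\rho^2)\,m.$$

To bound the variance of this last quantity, put $Y_i=(\xi_i\xi_i^\top-S)v$ and $Z_i=(\xi_i\xi_i^\top-S)x$. Then $b^2\langle v,W^2x\rangle=\sum_{i,j}\langle Y_i,Z_j\rangle$. The diagonal sum has variance $O(bd^2)$. The off-diagonal sum has variance at most $2b^2\,\mathbb E\langle Y_1,Z_2\rangle^2=O(b^2d)$. Since $b\ge d$, the variance of $\langle v,W^2x\rangle$ is $O(1/b)$.

By (24), $1-h(\gamma-q)\ge\delta/8$ for small $\bar m$. Hence
$$|m_{t+1}|\ge(1+c\eta)|m_t|-\eta e_t,\qquad e_t\ge0,\qquad\mathbb E_te_t\le\frac C{\sqrt{b_t}}\le\frac{C\rho}{\sqrt d}.$$
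Here $e_t$ is a constant times the sum of the moduli of the three centered quantities above. Set $e_t=0$ after the first time $|m|>\bar m$ or (21) fails. Up to that time,
$$|m_t|\ge(1+c\eta)^t\Big(|m_0|-\sum_{j\ge0}\eta(1+c\eta)^{-j-1}e_j\Big).$$

The sum has expectation at most $C\rho/\sqrt d$, whereas $\sqrt d\,m_0$ converges in distribution to a standard normal. For small $\rho$ and large $d$, the parenthesis is therefore at least $\delta/(16\sqrt d)$ with probability at least $1-\delta/2$. On this event, provided that (21) keeps holding, $|m_t|$ exceeds $\bar m$ within $C\eta^{-1}\log d$ steps.

*Step 3: Convergence.* Take $\eta$ small enough that each step changes $m$ by at most $\bar m/4$. The final run of steps from $\bar m/2\le|m|\le\bar m$ then changes $m$ by at least $\bar m/4$ in total.

During this run, $\|\nabla f\|\ge|q-\gamma||m|\ge\gamma\bar m/4$. For small $\rho$, each step lowers $f$ by at least $\eta\|\nabla f\|^2/4$ and changes $m$ by at most $2\eta\|\nabla f\|$. The total decrease is thus at least $\gamma\bar m^2/128\ge2\ell$, so the iterate enters $\{f\le-\ell\}$.

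The only critical points in this set are the two nondegenerate global minima. By planar compactness,
$$\|\nabla f\|^2\ge c(f-\min f),\qquad f-\min f\ge c\operatorname{dist}(x,\operatorname{argmin}f)^2$$
throughout the set. By (23), after $C\eta^{-1}\log(1/\rho)$ further steps the distance is at most $C\rho$, and it remains so while (21) holds.

The probability that (21) fails during $O(\eta^{-1}\log d)$ steps tends to zero as $d\to\infty$. This proves part 1 for SAM. For SGD, the same proof applies with $h=0$. Then (24) is unnecessary, and so is the upper bound on $b$. ∎

## Appendix E. Limitations

**Theoretical limitations.** The results concern small radii and learning rates, and avoidance requires an initial phase with $\eta\gg\rho^2$. Large learning rates create oscillations that contribute to the gradient norm, and we do not determine the threshold in that regime. Section 2 assumes sampling with replacement and nondegenerate noise, which excludes exact interpolation. The constants in Theorem 3 are not optimized and depend on the dimension through $\sigma/\sigma_0$. For GSAM, we prove trapping at large batch sizes but do not identify the exact threshold.

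**Empirical limitations.** We report no experiments. A saddle with a very weak negative eigenvalue has a very large critical batch size, and how often deep network training meets supercritical saddles remains to be measured.
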